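# Feasible Action Search for Bandit Linear Programs at the Optimal Safety Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible action search (FAS), a learner probes $m$ unknown linear constraints over a convex set in $\mathbb R^d$. With confidence $1-\delta$, it must detect infeasibility or certify an action whose safety margin is at least $(1-\varepsilon)M_*$, where $M_*$ is the best margin. Its safety cost is the total violation it causes. Gangrade et al. (2025) bound this cost by $\widetilde O(d^3/M_*+d^{5/2}\sqrt{\log(m/\delta)}/(\varepsilon M_*))$ on feasible instances.

We give an efficient learner whose expected cost on these instances is $O((d^2+d\log m)/M_*)$. The bound hides no logarithms and depends on neither $\varepsilon$ nor $\delta$. The learner also reduces the $d^3$ in their stopping time to $d^2$. For $2d-1\le m\le e^{O(d)}$ affine constraints, we prove that this cost is minimax optimal on every convex body. In the same regime we determine the upper quantiles of the cost: among learners with optimal typical cost, the best $(1-e^{-x})$-quantile is $\Theta((d^2+dx+x^2/d)/M_*)$ for $8\le x\le\log(1/\delta)$.

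## 1. Introduction

A method for safe linear bandits (SLBs) that never violates its constraints must be handed a strictly safe action. When none is known, one has to be found by experiment, and some experiments will be unsafe. Gangrade, Pacchiano, Scott and Saligrama (2025) formalised this task as feasible action search, and solved it with a Thompson sampling method called FAST.

Their main result (Theorem 9) controls the stopping time $\tau$ and the safety cost $\mathbf S_\tau$. If $\log(m/\delta)=o(d)$ and the optimal margin $M_*$ is positive, then with probability $1-\delta$,

$$\tau=\widetilde O\Big(\frac{d^3+d^2\log(m/\delta)}{\varepsilon^2M_*^2}\Big),\qquad \mathbf S_\tau=\widetilde O\Big(\frac{d^3}{M_*}+\frac{d^{5/2}\sqrt{\log(m/\delta)}}{\varepsilon M_*}\Big).\tag{1}$$

On infeasible instances, (1) holds with $\varepsilon=1$ and with $|M_*|$ in place of $M_*$. They give no lower bound on $\mathbf S_\tau$. We ask how much violation the search really needs, and whether a sharper or more confident certificate needs more.

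**Our Contributions.** We introduce PACE (priced, audited and certified exploration), and prove the following.

- Its expected safety cost on feasible instances is $O((d^2+d\log m)/M_*)$, uniformly in $\varepsilon$ and $\delta$. Its high-probability bounds improve both parts of (1) and their infeasible counterparts (Theorem 6).
- Every reliable learner can be forced to pay $\Omega(d^2/M_*)$, on any convex body with at least $2d-1$ affine constraints (Theorem 7).
- For $\ell\ge d+\log m$, a median cost of $O(d\ell/M_*)$ forces a $(1-e^{-x})$-quantile of order $(dx+x^2/\ell)/M_*$ when $\max(8,\ell)\le x\le\log(1/\delta)$. Given $e^{O(d)}$ computation, PACE attains all these quantiles at once.

**Technical Novelty.** PACE doubles a budget of violation from phase to phase. Each action is priced at its estimated violation, and the budget buys an experimental design at those prices. An unlucky estimate can make unsafe actions look cheap, so each design is first audited by a short run of its own points. The audit depths are chosen so that the total cost of failed audits is small, while correct prices are very rarely rejected. This gives a contracting recursion for the estimation error, with no union bound over time.

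Certification is the only step whose length depends on $\varepsilon$ and $\delta$. It samples where the margin appears positive, and uses convexity to bound the margin everywhere else. This removes both parameters from the safety cost.

### 1.1. Related Work

**Feasibility Testing and Search.** The test of Gangrade et al. (2024) has a stopping time of order $d^2$ up to logarithms, but is computationally intractable. Efficient exploration with the optimal dependence on $d$ is known for regret minimisation (Hazan & Karnin, 2016). We therefore regard the safety cost, rather than the exponent in $\tau$, as our main contribution. Das et al. (2026) study asymptotic sample complexity under unknown constraints, without restricting the violation caused by exploration. Stradi et al. (2024) obtain constant violation in tabular MDPs by first estimating a strictly feasible policy.

**Satisficing and Tail Risk.** For $m=1$, the safety cost is the satisficing regret of Michel et al. (2022). Feng et al. (2024) make it constant by alternating a search with a sequential test of the candidate found, and we borrow this template. They also give light-tailed variants and a lower bound that is linear in the number of arms. Their problem has one objective and requires no certificate. Our tail bound uses a change of measure in the spirit of Simchi-Levi et al. (2023).

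**Experimental Design.** Pricing is a form of inverse gap weighting (Abe & Long, 1999). Zhu et al. (2022) combine such weights with a design on rescaled actions, and Simchi-Levi & Xu (2022) use a related induction over phases. Our design routine assembles known ideas: the initialisation of Kumar & Yıldırım (2005), determinant swaps (Bhaskara et al., 2023), nets on groups of coordinates as in radius approximation (Brieden et al., 2001), and Gaussian width as a design criterion (Katz-Samuels et al., 2020).

## 2. Problem Definition and Background

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. We write $\|X\|_{L^x}=(\mathbb E|X|^x)^{1/x}$ and $\|z\|_{G^{-1}}^2=z^\top G^{-1}z$.

**Setup.** The domain $\mathcal A$ is a known compact convex subset of the unit ball. Without loss of generality it spans $\mathbb R^d$. The unknown $\Phi_*\in\mathbb R^{m\times d}$ has rows of norm at most 1. Playing $a_t$ reveals $S_t=\Phi_*a_t+w_t$. Each coordinate of $w_t$ is centred and 1-subGaussian given the past, the learner's randomness and $a_t$. Define

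$$M(a)=\min_i(\Phi_*a)^i,\quad M_*=\max_{\mathcal A}M,\quad v(a)=(-M(a))_+,\quad \mathbf S_t=\sum_{s\le t}v(a_s).$$

For estimates $\hat\Phi$ and $\tilde\Phi$, the functions $\hat M,\hat v,\tilde M$ are defined in the same way. We assume $M_*\ne0$.

For $\varepsilon,\delta\in(0,1)$, a learner is **$(\varepsilon,\delta)$-reliable** if, with probability at least $1-\delta$, it stops and

- declares infeasibility, when $M_*<0$;
- outputs $(a_{\sf out},M_{\sf out})$ with $M(a_{\sf out})\ge M_{\sf out}\ge(1-\varepsilon)M_*$, when $M_*>0$.

We count computation in **LP calls**. One call maximises, exactly, a minimum of at most $m$ affine functions over the intersection of $\mathcal A$ with at most $m$ halfspaces. FAST makes one call per round.

### 2.1. Background

By Ville's inequality, for $\alpha,\beta>0$, the running sum $W_t$ of one noise coordinate satisfies

$$\mathbb P(\exists t:W_t\le-\alpha-\beta t)\le e^{-2\alpha\beta}.\tag{2}$$

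Call a variable $\xi\ge0$ **standard** if $\mathbb P(\xi>x)\le e^{-x}$ for all $x\ge0$, conditionally on the history before the step that produces it. A step that is not executed produces 0. A **batch** $\Xi$ is a sum of $2d$ standard variables from successive steps, so $\mathbb Ee^{\Xi/2}\le4^d$. For any sequences of standard variables and batches, and $x\ge1$, a union bound gives

$$\Big\|\max_{\nu\ge0}(\xi_\nu-\nu)\Big\|_{L^x}\le Cx,\qquad\Big\|\max_{\nu\ge0}(\Xi_\nu-\nu)\Big\|_{L^x}\le C(d+x).\tag{3}$$

We also use Talagrand's comparison inequality.

**Lemma 1** (Liaw et al., 2016, Theorem 4.1). *Let $\mathcal T\subset\mathbb R^d$ be symmetric with radius at most $R$, and let $f(u)=\sup_{t\in\mathcal T}\langle u,t\rangle$. Suppose $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$, and let $g\sim\mathcal N(0,I_d)$. For each $y\ge0$, with probability at least $1-e^{-y}$, we have $f(\zeta)\le C(\mathbb Ef(g)+R\sqrt y)$.*

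## 3. Feasible Action Search via Priced Designs

PACE has two tuning parameters. An integer $q\in[1,d]$ sets the computational effort, and a number $\ell\ge q+\log m$ sets the amount of exploration. Put $r=\lceil d/q\rceil$. Proofs for this section are in §A.

### 3.1. Priced Designs

Let $\mathcal K\subset\mathcal A$ span $\mathbb R^d$. A **price** is a map $p:\mathcal K\to(0,1]$ with finitely many values and compact sublevel sets. Put $\mathcal Z=\{a/\sqrt{p(a)}:a\in\mathcal K\}$, and let $z(u)$ maximise $|\langle u,z\rangle|$ over $\mathcal Z$.

A **design** for $(\mathcal K,p)$ is a list $z_1,\dots,z_{2d}\in\mathcal Z$, with $G=\sum_jz_jz_j^\top$, computed as follows.

1. For $j\le d$, choose a nonzero $u_j$ orthogonal to $z_1,\dots,z_{j-1}$, and set $z_j=z_{d+j}=z(u_j)$.
2. Split the coordinates into $r$ groups of size at most $q$. Take a $1/2$-net, of size $e^{O(q)}$, of the unit sphere of each group. The test directions are these nets and $d$ fresh $\mathcal N(0,I_d)$ vectors.
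3. Suppose some test direction $u$ gives $z=z(G^{-1/2}u)$ with $\|z\|^2_{G^{-1}}>3$. Add $z$ to the list and update $G$. Then delete the point with the least $\|\cdot\|_{G^{-1}}$, update $G$, and return to step 2. If no direction does so, halt.

Write $z_j=b_j/\sqrt{p_j}$ with $p_j=p(b_j)$. A **measurement with budget $h$** plays each $b_j$ for a block of $\lceil h/p_j\rceil$ fresh rounds, with average feedback $\bar S_j$. It returns

$$\hat\Phi=\sum_jp_j^{-1/2}\,\bar S_jz_j^\top G^{-1}.$$

**Lemma 2.** *There is a universal $C_0\ge1$ such that each design has a standard variable $\xi$ with the following property. If its measurement is completed, then*

$$\|(\hat\Phi-\Phi_*)a\|_\infty^2\le C_0r(\ell+\xi)\,p(a)/h\qquad\text{for all }a\in\mathcal K.$$

*Other rounds may be played between the design and the measurement, and the measurement may be skipped or abandoned adaptively. The design makes at most $d\log_2(2d)$ swaps.*

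### 3.2. Guards and Audits

A block of plays of one action $b$ is **guarded with slope $\sigma$ and depth $h$** if it obeys the following rule. After its $t$-th play, if some coordinate of its summed feedback is below $\sigma t-h$, the block **trips** and ends. Let $T$ be its length.

**Lemma 3.**

*(a) If $M(b)\ge\sigma+\beta$ with $\beta>0$, the block trips with probability at most $me^{-2\beta h}$.*

*(b) If $\beta=\sigma-M(b)>0$, then $\beta(T-1)\le2h+8\xi/\beta$ for a standard $\xi$.*

An **audit of depth $h'$** plays each design point $b_j$ up to $\lceil h'/p_j\rceil$ times, guarded with slope 0 and depth $h'$. With $T_j$ the block lengths, it **accepts** if

$$\sum_j\frac{h'}{p_jT_j}\le16d.$$

**Lemma 4.** *Suppose all $p_j\ge s$, and $h's\ge256(1+\log m)$.*

*(a) There is a batch $\Xi$ such that the audit has safety cost at most $6dh'+8\Xi/s$. If it accepts, then $\sum_jv(b_j)/p_j\le64d+8\Xi/(h's)$.*

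*(b) If $v(b_j)\le3p_j$ for all $j$, it rejects with probability at most $e^{-dh's/8}$.*

### 3.3. The Design of PACE and its Tracking Inequality

Set $\hat\Phi_{-1}=0$, and

$$H=256C_0r\ell,\qquad h_k=2^kH,\qquad L_k=\log\frac{(k+2)^3}{\delta},\qquad\Lambda_k=1+\frac{L_k}{\ell}.$$

**Algorithm 1 (PACE).** In each phase $k=0,1,2,\dots$:

1. **Price and audit.** For attempts $\nu=0,1,\dots,k$:
   - Set $s=2^{\nu-k}$. Let $p(a)$ be the least $t\in\{s,2s,4s,\dots,1\}$ with $t\ge\min(1,\hat v_{k-1}(a))$.
   - Compute a design for $(\mathcal A,p)$.
   - If $\nu=k$, leave the loop. Otherwise audit at depth $h_k(2^{-\nu}+1/d)$, and leave the loop if the audit accepts.

   Let $I_k$ be the last attempt. Its price is at most $\bar p_k:=\max(2^{I_k-k},2\hat v_{k-1})$.

2. **Measure** the last design with budget $h_k$, obtaining $\hat\Phi_k$. Stop and declare infeasibility if
$$\max_{a\in\mathcal A}\Big\{\hat M_k(a)+\frac{2^{-k}\Lambda_k+\bar p_k(a)}{32}\Big\}<0.$$

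3. **Certify**, provided $\mu:=\max_{\mathcal A}\hat M_k\ge2^{-k}$. Put
$$\mathcal K=\{a\in\mathcal A:\hat M_k(a)\ge\mu/2\},\qquad\eta=\varepsilon\mu/16,\qquad\psi=\max(1,\,2-2\hat M_k/\mu).$$
   - Compute a design for $(\mathcal K,1)$ and measure it with budget $C_0r(\ell+L_k+\ell\mu2^k)/\eta^2$.
   - Guard every block with slope $\mu/8$ and depth $h_k$. If one trips, end the phase.
   - Otherwise call the estimate $\tilde\Phi$. Let $a_{\sf out}$ maximise $\tilde M$ on $\mathcal K$, and put $M_{\sf out}=\tilde M(a_{\sf out})-\eta$ and $U=\max_{\mathcal A}(\tilde M+2\eta\psi)$.
   - Stop with this output if $M_{\sf out}>0$ and $M_{\sf out}\ge(1-\varepsilon)U$.

The function $\psi$ extends error bounds from $\mathcal K$ to $\mathcal A$. Let $\hat a$ maximise $\hat M_k$. For $a\in\mathcal A$, concavity of $\hat M_k$ puts $a'=\hat a+(a-\hat a)/\psi(a)$ in $\mathcal K$. Since $a=\psi(a)a'-(\psi(a)-1)\hat a$, the set $\mathcal K$ spans $\mathbb R^d$, and

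$$\sup_{a\in\mathcal K}\|(\tilde\Phi-\Phi_*)a\|_\infty\le\eta\quad\Longrightarrow\quad|\tilde M-M|\le2\eta\psi\ \text{ on }\mathcal A.\tag{4}$$

For the analysis, we let the phases continue past any instruction to stop. Let $K$ be the first phase that issues one, and put $e_k(a)=\|(\hat\Phi_k-\Phi_*)a\|_\infty$.

**Lemma 5** (Tracking). *There are variables $Y_k\ge I_k$, determined by the end of step 2 of phase $k$, such that on $\mathcal A$,*

$$e_k\le\frac{2v+2^{-k}Y_k}{16},\qquad\bar p_k\le3v+2^{-k}Y_k.$$

*Moreover, $\|Y_k\|_{L^x}\le C(1+x/\ell)$ for all $k\ge0$ and $x\ge1$.*

### 3.4. Stopping Time and Safety Cost Bounds

Let $J_*=\log\log_2(4/|M_*|)$ and $L_*=\log(1/\delta)+J_*$.

**Theorem 6.** *PACE is $(\varepsilon,\delta)$-reliable, and has the following properties.*

*(a) If $M_*>0$, then $\mathbb E\mathbf S_\tau\le Crd\ell/M_*$. Further, for every $x\ge1$,*

$$\mathbb P\Big(\mathbf S_\tau>\frac{Cr}{M_*}\Big(d\ell+dx+\frac{x^2}{\ell}\Big)\Big)\le e^{-x}.$$

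*(b) If $M_*>0$, then $\tau\le Crd(\ell+L_*)/(\varepsilon M_*)^2$, both in expectation and with probability at least $1-e^{-\ell}$.*

*(c) If $M_*<0$, then $\mathbf S_\tau\le Crd(\ell+L_*)/|M_*|$ and $\tau\le Crd(\ell+L_*)/M_*^2$, in the same two senses.*

*(d) Phase $k$ makes $e^{O(q)}d^2\log(2d)(k+1)^2+O(m)$ LP calls, and $\mathbb EK\le C+\log_2((1+L_*)/|M_*|)$.*

**Choices of Parameters.** Put $q_0=\min(d,\lceil\log2m\rceil)$ and $q_1=\min(d,\lceil\log(2m/\delta)\rceil)$. Substitution gives the following bounds for feasible instances, up to universal constants.

| $(q,\ell)$ | LP calls in phase $k$ | Guarantee | $M_*\mathbf S_\tau$ | $\varepsilon^2M_*^2\tau$ |
|---|---|---|---|---|
| $(q_0,\ q_0+\log m)$ | $\mathrm{poly}(d,m,k)$ | mean | $d^2+d\log m$ | $d^2L_*+d\log m$ |
| $(q_0,\ q_0+\log\frac{2m}\delta)$ | $\mathrm{poly}(d,m,k)$ | prob. $1-\delta$ | $d^2\log\frac2\delta+d\log m$ | $d^2L_*+d\log m$ |
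| $(q_1,\ q_1+\log\frac{2m}\delta)$ | $\mathrm{poly}(d,m,k,\frac1\delta)$ | prob. $1-\delta$ | $d^2+d\log\frac m\delta$ | $d^2J_*+d\log\frac m\delta$ |

On infeasible instances, the last column bounds both $|M_*|\mathbf S_\tau$ and $M_*^2\tau$.

**On Tightness.** Call $\mathcal A$ **affine** if it lies in a hyperplane that misses the origin. Rows are then the affine functions on a convex body of dimension $d-1$. This is the setting produced by appending a constant coordinate to allow nonzero constraint levels.

**Theorem 7.** *Let $d\ge2$ and $m\ge2d-1$. Let $\mathcal A$ be any affine domain, with $\mathcal N(0,I_m)$ noise. Fix an $(\varepsilon,\delta)$-reliable learner. Each statement below holds on some instance, whose margin $M_*>0$ can be taken arbitrarily small.*

*(a) If $\delta\le1/8$, then $\mathbb P(\mathbf S_\tau>cd^2/M_*)\ge1/10$.*

*(b) If $8\le x\le\log(1/\delta)$, then $\mathbb P(\mathbf S_\tau>c(d^2+dx)/M_*)>e^{-x}$.*

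*(c) Suppose also that, for some $B\ge1$, the learner has $\mathbb P(\mathbf S_\tau>B/M_*)\le1/2$ on every instance with $M_*>0$. Then*

$$\mathbb P\big(\mathbf S_\tau>c(d^2+dx+dx^2/B)/M_*\big)>e^{-x}.$$

When $\log m=O(d)$, parts (a) and (b) show that the safety costs in the first and third rows of the table are optimal. Part (c), with $B=Cd\ell$, matches Theorem 6(a) at $q=d$ for $x\ge\ell$. If $\ell=\Theta(d)$, the match covers the whole range $8\le x\le\log(1/\delta)$.

Thus one learner does as well, up to constants, as a learner tuned to the quantile $1-e^{-x}$, simultaneously for all $x=O(d^2)$. No learner with optimal median cost can do so for $x\gg d^2$.

**When $\delta$ Must Enter.** Independence from $\delta$ uses both feasibility and convexity. Apply the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) to the constant rows $-\lambda$ and $\lambda$ on an affine domain. The first instance then costs $\Omega(\log(1/\delta)/\lambda)$ in expectation for small $\delta$. The same holds on the nonconvex domain $\{e_1,e_2\}$ with $\varepsilon=1/2$, by comparing the margins $(\lambda,-\lambda)$ and $(\lambda,3\lambda)$.

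## 4. Implications for Low-Regret SLBs

Now let actions also earn rewards with means in $[-1,1]$. Let $\mathbf R_T$ be the sum, over $T\ge2$ rounds, of the positive parts of the regret against the best safe action.

To control expected violation by a search followed by an SLB method, one takes $\delta$ of order $1/T$. The bound (1) then grows with $T$. Theorem 6(a) does not.

**Corollary 8.** *Consider an SLB method that takes an action with certified margin $M_{\sf safe}>0$. Suppose that, with probability $1-1/T$, it plays only safe actions and has regret at most $\mathcal R_T/M_{\sf safe}$. Initialise it by PACE with $\varepsilon=1/2$, $\delta=1/T$ and the first parameter choice above. If $M_*>0$, then*

$$\mathbb E\mathbf S_T\le\frac{C(d^2+d\log m)}{M_*},\qquad\mathbb E\mathbf R_T\le\frac{2\mathcal R_T+C\sqrt{T(d^2L_*+d\log m)}}{M_*}.$$

*Proof.* With probability at least $1-2/T$, we have $M_{\sf safe}\ge M_*/2$ and the SLB guarantee holds. The complement adds at most 2 to the expected violation and 4 to the expected regret. The cost of the search is bounded by Theorem 6(a). Its expected regret is at most $2\mathbb E\min(\tau,T)\le2\sqrt{T\,\mathbb E\tau}$, to which Theorem 6(b) applies. ∎

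## 5. Conclusion

On affine domains with $2d-1\le m\le e^{O(d)}$, the minimax expected safety cost of a feasible search is $\Theta(d^2/M_*)$, whatever accuracy and confidence are required.

Some questions remain. We do not know whether the term $d\log m$ is needed when $\log m\gg d$. We have not shown that the infeasible bounds are optimal in $d$. Our match of the entire tail uses $e^{O(d)}$ LP calls, and the constants in PACE have not been tuned for practice.

## A. Analysis of PACE

### A.1. Analysis of Priced Designs

*Proof of Lemma 2.*

**Number of swaps.** Let $V$ have rows $u_j^\top/|\langle u_j,z_j\rangle|$, taken from the initialisation. Then $V\mathcal Z\subset[-1,1]^d$, and $V[z_1\cdots z_d]$ is triangular with diagonal entries $\pm1$. So $\det(VGV^\top)$ starts at 1 or more. Since the trace is at most $2d^2$, this determinant is at most $(2d)^d$ for every list of $2d$ points.

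Adding a point multiplies the determinant by more than 4. The $2d+1$ values $\|z_j\|_{G^{-1}}^2$ then sum to $d$, so the deletion multiplies it by more than $1/2$. Each swap therefore at least doubles it.

**Radius and width.** Let $\mathcal T=\pm G^{-1/2}\mathcal Z$, let $f$ be as in Lemma 1, and put $\omega=\mathbb Ef(g)$. A direction $u$ that triggers no swap has $f(u)\le\sqrt3\|u\|$. If no net direction triggers one, then the projection of $\mathcal T$ on each group has radius at most $2\sqrt3$. Hence $\mathcal T$ has radius at most $\sqrt{12r}$.

For such a list, $f(g)-\sqrt3\|g\|$ is $\sqrt{27r}$-Lipschitz and has mean at least $\omega-\sqrt{3d}$. Suppose that

$$\omega>\sqrt{3d}+\sqrt{54r(x+3)}.\tag{5}$$

By Gaussian concentration, all $d$ Gaussian tests pass with probability at most $e^{-d(x+3)}$. At most $1+d\log_2(2d)$ lists are tested. So the final list satisfies (5) with probability at most $e^{-x}/2$.

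**Estimation.** Condition on the history at the start of the measurement, and set the noise of any unplayed round to zero. Let $\bar w_j^i$ be the average noise of row $i$ over the $\lceil h/p_j\rceil$ rounds of block $j$. Put

$$\zeta^i=\sum_j\sqrt{h/p_j}\;\bar w_j^i\,G^{-1/2}z_j.$$

Then $\langle u,\zeta^i\rangle$ is subGaussian with variance proxy at most $\sum_j\langle u,G^{-1/2}z_j\rangle^2=\|u\|^2$. On completion,

$$|(\hat\Phi^i-\Phi_*^i)a|=h^{-1/2}|\langle\zeta^i,G^{-1/2}a\rangle|\le\sqrt{p(a)/h}\;f(\zeta^i).$$

Apply Lemma 1 to each row with $y=x+\log2m$. Outside an event of total probability $e^{-x}$,

$$\max_if(\zeta^i)^2\le C\big(d+r(x+\log2m)\big)\le C_0r(\ell+x),$$

because $d\le rq$. Take $\xi$ to be the least nonnegative number for which the claimed bound holds, and 0 if the measurement is not completed. ∎

### A.2. Analysis of Guards and Audits

*Proof of Lemma 3.* Part (a) is (2), applied to each row.

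For (b), put $\xi=\frac\beta8(\beta(T-1)-2h)_+$. Let $t$ be the least integer with $\beta t>2h+8x/\beta$. If $\xi>x$, the block did not trip at time $t$. The noise sum in a row attaining $M(b)$ was then at least $\beta t-h\ge\beta t/2$. This has probability at most $e^{-\beta^2t/8}\le e^{-x}$. ∎

*Proof of Lemma 4.* Write $v_j=v(b_j)$, and note that $v_j\le1\le h'$.

(a) Take $\xi_j$ from Lemma 3(b), with $\xi_j=0$ if $v_j=0$, and let $\Xi=\sum_j\xi_j$. If $v_j\le p_j$, then $v_jT_j\le h'+1$. Otherwise $v_jT_j\le1+2h'+8\xi_j/s$. Summing gives the cost bound.

If $v_jT_j>4h'$, then $3h'<v_j(T_j-1)\le2h'+8\xi_j/v_j$, so $v_j<8\xi_j/h'$. In all cases, therefore,

$$v_j\le4h'/T_j+8\xi_j/h'.$$

Divide by $p_j$, sum, and use the acceptance rule.

(b) Put $R_j=h'/(p_jT_j)$ and let $y\ge6$. If $R_j>y$, the block tripped before time $t_0=h'/(yp_j)$. Some noise sum was then below

$$-h'+3p_jt_0\le-\frac{h'}2\le-\frac{h'}4-\frac{h'T_j}{4t_0}.$$

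By (2), this has probability at most $me^{-yh's/8}$. Hence $\xi'_j=(h's/8)(R_j-6)_+$ is standard. Rejection requires $\sum_j\xi'_j\ge dh's/2$. This has probability at most $4^de^{-dh's/4}\le e^{-dh's/8}$. ∎

In attempt $\nu$ of PACE, we have

$$h's=H(1+2^\nu/d)\ge H\ge256(1+\log m).\tag{6}$$

So Lemma 4 always applies, and the probability in its part (b) is at most $e^{-2^\nu\ell}$.

### A.3. Proof of the Tracking Inequality

*Proof of Lemma 5.* Let $\xi_{k,\nu}$ be the variable of Lemma 2 for attempt $\nu$ of phase $k$, and write $\xi_k=\xi_{k,I_k}$. By Lemma 2 and the AM–GM inequality,

$$e_k\le\frac1{16}\sqrt{2^{-k}(1+\xi_k/\ell)\,\bar p_k}\le\frac{2^{-k}(1+\xi_k/\ell)+\bar p_k}{32}.\tag{7}$$

**Pathwise bounds.** Set $Y_{-1}=8$ and

$$Y_k=2^{I_k}+1+\xi_k/\ell+Y_{k-1}/4.$$

The error bound holds at $k=-1$, since $e_{-1}\le1$. Suppose it holds at $k-1$. From $\hat v_{k-1}\le v+e_{k-1}$ we get

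$$\bar p_k\le\tfrac94v+2^{-k}\big(2^{I_k}+Y_{k-1}/4\big).$$

This is the price bound at $k$. Substituting it into (7) gives the error bound at $k$.

**Moments.** Call attempt $\nu$ *sound* if $2^\nu\ge Y_{k-1}/8$. In a sound attempt, $e_{k-1}\le v/8+s$. Wherever $p<1$, this gives

$$v\le\hat v_{k-1}+e_{k-1}\le2p+v/8.$$

Wherever $p=1$, we have $v\le p$. So $v\le3p$ throughout $\mathcal A$, and a sound attempt is rejected with conditional probability at most $e^{-2^\nu\ell}$.

Let $F_k$ be the largest $2^\nu$ among the rejected sound attempts of phase $k$, or 0 if there is none. Then $\mathbb P(F_k\ge y)\le2e^{-\ell y}$ for $y\ge1$. Thus $\|F_k\|_{L^x}\le C(1+x/\ell)$.

If $I_k\ge1$, then attempt $I_k-1$ was rejected, and it was either unsound or counted in $F_k$. Hence

$$2^{I_k}\le1+Y_{k-1}/4+2F_k.$$

Put $\xi_k^*=\max_\nu(\xi_{k,\nu}-\nu)$. Since $\xi_k\le I_k+\xi_k^*$ and $1+I_k/\ell\le2^{I_k}$,

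$$Y_k\le\tfrac34Y_{k-1}+2+4F_k+\xi_k^*/\ell.$$

Take $L^x$ norms, use (3), and sum the geometric series. ∎

### A.4. Analysis of Stopping Time and Safety Cost

**Lemma 9** (Cost of a phase). *The safety cost $D_k$ of phase $k$ satisfies $\|D_k\|_{L^x}\le Cr2^k(d\ell+x)$ for $x\ge1$. The phase lasts at most $CdH\Lambda_k4^k/\varepsilon^2$ rounds.*

*Proof.* Let $\Xi_\nu$ be the batch of Lemma 4(a) for attempt $\nu$, and put $\Xi^*=\max_\nu(\Xi_\nu-\nu)$. The audits cost at most

$$\sum_{\nu\le I_k}\Big(6dh_k(2^{-\nu}+1/d)+8\cdot2^{k-\nu}(\Xi^*+\nu)\Big)\le C2^k(dH+HI_k+\Xi^*).$$

By Lemma 4(a) and (6), step 2 costs at most

$$2d+h_k\sum_j\frac{v(b_j)}{p_j}\le2d+64dh_k+8\cdot2^k(\Xi^*+I_k).$$

This also holds in the unaudited case $I_k=k$, where $p\equiv1$.

In step 3, apply Lemma 3(b) to each unsafe design point $b$, with $\beta=\mu/8+v(b)\ge2^{-k}/8$. Its block costs at most $1+\beta(T-1)\le1+2h_k+64\cdot2^k\xi$. So for a batch $\Xi'$,

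$$D_k\le C2^k(dH+HI_k+\Xi^*+\Xi').$$

The moment bound follows from (3), Lemma 5 and $I_k\le Y_k$.

As for the length, audit $\nu$ takes at most $2d(1+2H4^k2^{-\nu})$ rounds, and step 2 at most $2d(1+H4^k)$. Since $\mu\ge2^{-k}$ in step 3, that step takes at most $2d(1+2H\Lambda_k4^k/\varepsilon^2)$. ∎

Put $\Lambda_*=1$ if $M_*>0$, and $\Lambda_*=1+L_*/\ell$ otherwise. Write $y=2^k|M_*|$. Since $k+2=\log_2(4/|M_*|)+\log_2y$,

$$\Lambda_k\le3(1+L_*/\ell)+5(\log y)_+.\tag{8}$$

**Lemma 10** (Termination). *If $y\ge C\Lambda_*$, then $\mathbb P(K>k)\le e^{-c\ell y}$.*

*Proof.* Lemma 5 and Markov's inequality, at a moment of order $c\ell y$, give $\mathbb P(Y_k>y)\le e^{-c\ell y}$. Assume from now on that $Y_k\le y$.

**Infeasible case.** Here $M=-v$ and $v\ge|M_*|$ everywhere. By (8), $\Lambda_k\le y$. Lemma 5 gives $e_k\le3v/16$ and $\bar p_k\le4v$. The expression in step 2 is therefore at most $-v+3v/16+5v/32\le-|M_*|/2$, and the phase issues a stop.

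**Feasible case.** Now $e_k\le v/8+M_*/16$. In particular, $\hat M_k\le(M)_++M_*/16$. Also, a maximiser $a_*$ of $M$ has $\hat M_k(a_*)\ge15M_*/16$. Thus

$$\tfrac{15}{16}M_*\le\mu\le\tfrac{17}{16}M_*.$$

It follows that step 3 is executed, that $a_*\in\mathcal K$, and that $M\ge\mu/4$ on $\mathcal K$.

We have $H\ge256\max(\ell,\log(2dm))$, because $r\ell\ge d+\log m$. By Lemma 3(a), some guard trips with conditional probability at most $2dm\,e^{-\mu h_k/4}\le e^{-\ell y}$. By Lemma 2, the measurement completes with error above $\eta$ on $\mathcal K$ with conditional probability at most $e^{-\ell\mu2^k}\le e^{-\ell y/2}$.

Suppose neither event occurs. Then $M_{\sf out}\ge M_*-2\eta>0$. Since $\hat v_k\le9v/8+\mu/15$, we have $\psi\le3+3v/\mu$. By (4),

$$U\le\max_{\mathcal A}(M+4\eta\psi)\le\max_{\mathcal A}\big(M+\tfrac34v\big)+12\eta\le M_*+12\eta.$$

Finally, $\varepsilon M_*\ge14\eta$. So $M_{\sf out}\ge(1-\varepsilon)U$, and the phase issues a stop. Adding the three failure probabilities proves the lemma. ∎

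*Proof of Theorem 6.*

**Reliability.** By Lemma 10, $K$ is almost surely finite. Phase $k$ computes at most $k+2$ designs. With probability at least $1-\delta\sum_k(k+2)^{-2}\ge1-\delta$, every design in every phase $k$ has its variable from Lemma 2 at most $L_k$.

On this event, (7) shows that the expression in step 2 is at least $M(a)$. So a declaration of infeasibility is correct. Further, every completed measurement in step 3 has error at most $\eta$ on $\mathcal K$. Hence $M(a_{\sf out})\ge M_{\sf out}$, and $U\ge M_*$ by (4). Any output is therefore valid, and can occur only if $M_*>0$.

**Safety cost.** We have $\mathbf S_\tau\le\sum_kD_k\mathbb 1\{K\ge k\}$. By the Minkowski and Cauchy–Schwarz inequalities, and Lemmas 9 and 10,

$$\|\mathbf S_\tau\|_{L^x}\le Cr(d\ell+x)\sum_k2^k\,\mathbb P(K\ge k)^{1/(2x)}\le\frac{Cr(d\ell+x)(\Lambda_*+x/\ell)}{|M_*|}.\tag{9}$$

The last step splits the sum at $2^k|M_*|=2C\Lambda_*$ and uses $\sum_k2^ke^{-\alpha2^k}\le C/\alpha$.

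Any variable satisfies $\mathbb P(X>e\|X\|_{L^x})\le e^{-x}$. So (9) gives (a). At $x=\ell$ it gives the cost bound in (c). The time bound in (c) follows because every round of an infeasible instance costs at least $|M_*|$.

**Feasible stopping time.** By Lemmas 9 and 10, and (8),

$$\|\tau\|_{L^\ell}\le\frac{CdH}{\varepsilon^2}\sum_k\Lambda_k4^k\,\mathbb P(K\ge k)^{1/\ell}\le\frac{CdH(1+L_*/\ell)}{\varepsilon^2M_*^2}.$$

This gives (b).

**Computation.** In phase $k$, a price has at most $k+1$ values $t$, and

$$\max_a\frac{|\langle u,a\rangle|}{\sqrt{p(a)}}=\max_t\,t^{-1/2}\max_{p(a)\le t}|\langle u,a\rangle|.$$

Each sublevel set is $\mathcal A$ cut by at most $m$ halfspaces. So evaluating $z(u)$ takes at most $2(k+1)$ LP calls. Each of the at most $k+2$ designs needs $e^{O(q)}d^2\log(2d)$ evaluations.

Both $\bar p_k$ and $\psi$ are maxima of $m+1$ affine functions, so the stopping rules take $O(m)$ calls. The bound on $\mathbb EK$ follows from Lemma 10. ∎

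### A.5. Proof of the Lower Bounds

**Reduction to one constraint.** Put $n=d-1$. Let $Q$ be the $n$-dimensional cube or simplex, identified with an affine copy inside $\mathcal A$. Write $Q=\{f_1\ge0,\dots,f_J\ge0\}$, where $J\le2n$ and the rows $f_j$ have norm at most $1/2$.

Let $\phi$ be affine with $\max_Q\phi>0$. Define the instance $\Phi_\phi$ to have the row $\lambda\phi$ and the *wall* rows $f_j-\sqrt\lambda$, with walls repeated to reach $m$ rows. For small $\lambda$, this is a valid instance. Below, $\lambda\to0$ with all other parameters fixed.

Every action outside $Q$ violates a wall by at least $\sqrt\lambda$. Moving a maximiser of $\phi$ on $Q$ by $O(\sqrt\lambda)$ towards the centre makes every wall at least $\sqrt\lambda$. Hence

$$M_*=(1+o(1))\,\lambda\max_Q\phi.\tag{10}$$

A *policy on $Q$* never stops, observes $\lambda\phi(a_t)+\mathcal N(0,1)$, and pays $(-\lambda\phi(a_t))_+$ in round $t$.

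**Lemma 11.** *For each small $\lambda$, a reliable learner induces a policy $\pi$ on $Q$, not depending on $\phi$, such that for each fixed $\phi$ as above and $z>0$,*

$$\mathbb P^\pi_\phi(\mathbf S_\infty>z/\lambda)\le\mathbb P_{\Phi_\phi}(\mathbf S_\tau>z/\lambda)+\delta+o(1).$$

*Proof.* Extend the learner by playing its output forever, or an arbitrary action if it declares infeasibility. With probability at least $1-\delta$, this adds no cost.

The policy simulates the extended learner and generates the wall feedback itself. It plays each proposal in $Q$ and passes on the feedback. For a proposal outside $Q$, it plays nothing and passes on $\mathcal N(0,1)$. After more than $N=\lambda^{-7/4}$ outside proposals, it abandons the simulation and repeats a fixed action.

Let $\mathsf E$ be the event that there are at most $N$ outside proposals, and that the inside proposals cost at most $z/\lambda$ under $\lambda\phi$. In the real run, $\mathbf S_\infty\le z/\lambda$ implies $\mathsf E$, because $z\lambda^{-3/2}\le N$ for small $\lambda$. In the simulation, $\mathsf E$ implies that $\pi$ pays at most $z/\lambda$.

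Up to abandonment, the two runs differ only in the feedback to at most $N$ outside proposals. Their KL divergence is thus $O(N\lambda^2)=o(1)$. Pinsker's inequality completes the proof. ∎

We also use the data-processing bound $\mathrm{KL}(P_0\|P_1)\ge P_0(\mathsf E)\log(1/P_1(\mathsf E))-\log2$. For $x\ge8$ it yields

$$P_0(\mathsf E)\ge\tfrac14,\quad\mathrm{KL}(P_0\|P_1)\le\tfrac x8\quad\Longrightarrow\quad P_1(\mathsf E)\ge\tfrac1{16}e^{-x/2}\ge3e^{-x}.\tag{11}$$

*Proof of Theorem 7.* We prove a bound on the cost of $\pi$ for each of the three terms, and transfer it by Lemma 11 and (10). Taking the largest term then gives each sum. Write $\bar a$ for the average of the first $T$ actions.

**The term $d^2$.** This is Assouad's method. Take $Q=[-1,1]^n$. For $\theta\in\{\pm1\}^n$, let $\phi_\theta(a)=2\langle\theta,a\rangle/n-1$. Set $T=\lfloor n^2/(1600\lambda^2)\rfloor$.

Flipping one coordinate of $\theta$ changes the law of the first $T$ rounds by at most $8T\lambda^2/n^2$ in KL divergence. The change in total variation is thus at most $1/20$. So for uniform $\theta$, the variable $\rho=\langle\theta,\bar a\rangle/n\in[-1,1]$ has mean at most $1/20$. Markov's inequality for $1+\rho$ gives $\mathbb P(\rho<2/5)\ge1/4$.

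For some $\theta$, then, with probability at least $1/4$,

$$\mathbf S_T\ge\lambda T(1-2\rho)>\lambda T/5\ge cd^2/\lambda.$$

Since $1/4-\delta-o(1)\ge1/10$, part (a) follows.

**The term $dx$.** Take the simplex with barycentric coordinates $a^1,\dots,a^d$. Let $\phi_0\equiv-3$ and $\phi_j(a)=4a^j-3$. Set $T=\lfloor dx/(64\lambda^2)\rfloor$, and let $P_j$ be the law of the first $T$ rounds under $\phi_j$.

Choose $j$ with $\mathbb E_0\bar a^j\le1/d\le1/2$. The event $\mathsf E=\{\bar a^j\le2/3\}$ has $P_0(\mathsf E)\ge1/4$, and

$$\mathrm{KL}(P_0\|P_j)=8\lambda^2\,\mathbb E_0\sum_{t\le T}(a_t^j)^2\le8\lambda^2T/d\le x/8.$$

By (11), $P_j(\mathsf E)\ge3e^{-x}$. On $\mathsf E$, the cost under $\phi_j$ is at least $\lambda T/3>cdx/\lambda$. Since $3e^{-x}-\delta-o(1)>e^{-x}$, part (b) follows.

**The term $dx^2/B$.** If $x<1440B$, part (b) suffices. Otherwise put $\beta=288B/(nx)\le1/5$. Give the simplex barycentric coordinates $a^0,\dots,a^n$, and let $u(a)=1-a^0$. Define

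$$\phi_0=\beta-u,\qquad\phi_j=3a^j-u-5\beta\quad(1\le j\le n).$$

Their maxima are $\beta$ and $2-5\beta\ge1$ respectively. Set $z=2B/\beta$ and $T=\lfloor x/(432\beta^2\lambda^2)\rfloor$. With $u_t=u(a_t)$, let

$$\mathsf E=\Big\{\sum_{t\le T}(u_t-\beta)_+\le z/\lambda^2\Big\}.$$

This is the event that the cost under $\phi_0$ up to time $T$ is at most $z/\lambda$. By (10), the instance $\Phi_{\phi_0}$ has $B/M_*\le z/\lambda$. The hypothesis and Lemma 11 therefore give $P_0(\mathsf E)\ge1/4$.

Modify $\pi$ so that, when its next action would break the inequality defining $\mathsf E$, it switches permanently to the vertex with $u=0$. Under every $\phi_j$, the probability of no switch by time $T$ equals the original probability of $\mathsf E$. The modified policy satisfies the inequality surely.

Now $(\phi_j-\phi_0)^2\le9(a^j)^2+36\beta^2$, and $\sum_{j\ge1}(a^j)^2\le u^2\le2\beta^2+2(u-\beta)_+$. So for the modified policy,

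$$\frac1n\sum_{j=1}^n\mathrm{KL}(P_0\|P_j)\le27\lambda^2\beta^2T+\frac{9z}{n}\le\frac x{16}+\frac x{16}.$$

By (11), some $j$ has $P_j(\mathsf E)\ge3e^{-x}$ under the original policy.

Since $x\ge1440B$, we have $z/\lambda^2\le\beta T$ for small $\lambda$. On $\mathsf E$, this gives $\sum_{t\le T}u_t\le2\beta T$. As $\phi_j\le2u-5\beta$, the cost under $\phi_j$ is then at least

$$\lambda\Big(5\beta T-2\sum_{t\le T}u_t\Big)\ge\lambda\beta T>\frac{c\,dx^2}{B\lambda}.$$

Lemma 11 and (10) now give part (c). ∎
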